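\documentclass[aps,prl,reprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ns}{N^{*}}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle_2}
\newcommand{\prlheading}[1]{\par\indent\textit{#1}---\ignorespaces}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\begin{document}
\title{Tight Copy Bounds for Adaptive Pauli Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pauli observables listed in advance can be estimated from logarithmically many copies of a quantum state. More copies are needed when each observable may depend on earlier estimates, and for $n$ qubits the known upper and lower bounds differ by a factor as large as $\sqrt n$. We close this gap. At fixed accuracy, the number of copies necessary and sufficient for $M$ adaptive Pauli predictions is $\Theta(\min\{\sqrt M,\sqrt n\log(2+M/n),n\})$, for all $n$ and $M$. In particular, $2^{\sqrt n}$ adaptive predictions already cost as many copies, up to a constant factor, as a table of all $4^n$ Pauli means. The lower bound is a fingerprinting attack in which one qubit controls an entire block of users. At accuracy $\varepsilon\le1/4$ it gives $\Omega(\varepsilon^{-2}\min\{\varepsilon\sqrt M,\sqrt n\log(2+\varepsilon^2M/n),n\})$ copies, raising the size-dependent term from $\sqrt n/\varepsilon$ to at least $\sqrt n/\varepsilon^2$. The attack uses only diagonal states and commuting observables. The fixed-accuracy upper bound holds for all states and uses a gentle threshold test with a transition window of finite width.
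\end{abstract}
\maketitle

\prlheading{Introduction}
A small supply of copies of a quantum state can support a very large number of predictions \cite{Aaronson18,HKP20}. For $M$ observables specified beforehand, the number of copies is polylogarithmic in $M$ and independent of the dimension \cite{JHL26,GPSTW26}. For Pauli observables at constant accuracy it is $O(\log(M+1))$, so $O(n)$ copies yield a table of every Pauli mean of an $n$-qubit state \cite{HKP21}.

An analyst who sees each estimate before choosing the next observable is harder to serve. The estimates carry information about the particular sample, and later queries can exploit it. This is the subject of adaptive data analysis \cite{Dwork15,Hardt14,SU15}. A complete Pauli table is immune to such an analyst. The question is therefore how fast the cost of $M$ adaptive predictions rises to the cost of the table.

Huang, Lewis, Huang, and Preskill showed that this cost lies between $\Omega(\min\{\sqrt M,n^{1/3}\})$ and $O(\min\{\sqrt M,n\})$ \cite{HLHP26}. Chen, O'Donnell, Pelecanos, and Wright (COPW) added the upper bound $O(\sqrt n\log(M+n))$ \cite{COPW26}. Wang, Liu, Wang, and Yin (WLWY) proved the lower bounds $\Omega(\sqrt{\min\{n,M\}})$ and $\Omega(\min\{n,\log(M+1)\})$, which settle the cases $M\le n$ and $M\ge2^{\Omega(n)}$ \cite{WLWY26}. In between, the ratio of upper to lower bound is $\log n$ for $M=n^2$ and $\sqrt n$ for $M=2^{\sqrt n}$. Lyu and Talwar obtained an extra factor $\log M$ in the lower bound for arbitrary bounded classical queries \cite{LT25}. WLWY left open whether this factor can be obtained with parities, which are the diagonal Pauli observables.

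We determine the fixed-accuracy cost up to a constant for all $n$ and $M$, improving both the lower and the upper bound. The lower bound answers the question of WLWY affirmatively. It also gains a factor $1/\varepsilon$ in the size-dependent term at accuracy $\varepsilon$. This gain calls for a fingerprinting attack with many more users than qubits, so a query cannot assign a bit to each user. We steer users in blocks instead, while still identifying the sampled users one at a time.

\prlheading{Prediction task}
We use the model of Refs.~\cite{HLHP26,WLWY26}. A mechanism holds $N$ copies of an unknown $n$-qubit state $\rho$. For $j=1,\ldots,M$, a classical analyst names $P_j\in\{I,X,Y,Z\}^{\otimes n}$ and the mechanism replies with $a_j\in[-1,1]$. The analyst may know $\rho$, the design of the mechanism, and all earlier replies. The mechanism may use any joint operations and unlimited quantum memory and computation. The two parties have independent private randomness. The success event is
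\begin{equation}
 \Acc=\{|a_j-\Tr(P_j\rho)|\le\varepsilon\ \text{for all }j\le M\}.
 \label{eq:accuracy}
\end{equation}
Let $\Ns(n,M,\varepsilon)$ be the least $N$ for which some mechanism has $\Pr[\Acc]\ge2/3$ against every state and analyst. Put $\Ns(n,M)=\Ns(n,M,10^{-3})$. With binary logarithms, define
\begin{equation}
 \Phi(n,q)=\min\{\sqrt q,\ \sqrt n\log(2+q/n),\ n\}.
 \label{eq:phi}
\end{equation}

\begin{theorem}\label{thm:fixed}
There are universal constants $c,C>0$ such that
\begin{equation}
 c\,\Phi(n,M)\le\Ns(n,M)\le C\,\Phi(n,M)
 \label{eq:main}
\end{equation}
whenever $n\ge2$ and $M\ge1$. The lower bound needs only diagonal states and queries in $\{I,Z\}^{\otimes n}$.
\end{theorem}

We describe the attack at general accuracy, outline its analysis, and then give the matching protocol. Full proofs follow in the Supplemental Material.

\prlheading{A block encoding of the attack}
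Fix $\varepsilon\le1/4$ and set $\omega=4\varepsilon$. Take $m$ groups, each made of $b$ blocks of $h=\Theta(\omega^{-2})$ users, for a total of $d=mbh$ users. Write $B(i)$ for the block of user $i$ and $g(B)$ for the group of block $B$. Give each user an independent uniform key $K_i\in\F^k$, and define
\begin{equation}
 x_i=(e_{B(i)},K_i),\qquad
 \rho_K=\frac1d\sum_{i=1}^d\ket{x_i}\bra{x_i},
 \label{eq:state}
\end{equation}
where $e_B\in\F^{mb}$ is a coordinate vector. The state occupies $mb+k$ qubits. The one-hot register comes from WLWY, who use one coordinate per user.

The analyst works in $L$ stages and maintains a set $T_t$ of accused users, with $T_0=\varnothing$. In stage $t$ it draws a uniform $v\in\F^k$ and, independently for each group, a bias $\theta_g=\cos\vartheta_g$ with $\vartheta_g$ uniform on $(0,\pi)$. This is the arcsine law of Tardos \cite{Tardos08}. It then computes
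\begin{equation}
 y_i=(-1)^{\ip{v}{K_i}},\qquad
 \phi_B=\Pi\Bigl(\omega\sum_{i\in B\setminus T_{t-1}}y_i\Bigr),
 \label{eq:pad}
\end{equation}
where $\ip{\cdot}{\cdot}$ is the binary inner product and $\Pi$ clips to $[-1,1]$. Independently for each block, it draws a sign $\sigma_B$ with
\begin{equation}
 \Pr[\sigma_B=\pm1]=\tfrac12(1\pm\theta_{g(B)}\phi_B).
 \label{eq:sign}
\end{equation}
For every $s\in\{\pm1\}^m$, in a fixed order, it submits
\begin{equation}
 P_s=Z^{(u(s),v)},\qquad (-1)^{u(s)_B}=s_{g(B)}\sigma_B,
 \label{eq:query}
\end{equation}
where $Z^z=\bigotimes_rZ^{z_r}$. The eigenvalue of $P_s$ on $\ket{x_i}$ is $s_g\sigma_By_i$, with $B$ and $g$ the block and group of $i$. Hence
\begin{equation}
 \Tr(P_s\rho_K)=\frac{s\cdot\mu}m,\qquad
 \mu_g=\frac1{bh}\sum_{B\in g}\sigma_B\sum_{i\in B}y_i.
 \label{eq:mean}
\end{equation}
Let $\hat s$ be the first sign pattern that receives the largest answer. Querying all sign patterns is a form of reconstruction \cite{DN03}. Its combination with fingerprinting is due to Bun, Ullman, and Vadhan \cite{BUV14}, and it also underlies Ref.~\cite{LT25}.

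A random parity has a natural bias of order $h^{-1/2}=\Theta(\varepsilon)$ on each block. The signs $\sigma_B$ align these biases so that $\mu_g$ is close to $\omega\theta_g$. An accused user no longer influences $\sigma_B$, and this takes the place of erasing that user's code bit.

To score individual users, order each block and write its pad as a telescoping sum,
\begin{equation}
 \phi_B=\sum_{i\in B}y_i\xi_i,\qquad 0\le\xi_i\le\omega.
 \label{eq:telescope}
\end{equation}
Lemma~\ref{lem:block} constructs $\xi_i$ so that it vanishes for accused users and involves no sign $y_{i'}$ with $i'\ge i$. The score $W_i$, initially zero, changes in this stage by
\begin{equation}
 \Delta_i=\hat s_g\,(1-\theta_g^2)\,
 \frac{\sigma_By_i\xi_i}{1+\theta_g\sigma_B\phi_B}.
 \label{eq:score}
\end{equation}
As in interactive fingerprinting codes \cite{SU15}, $T_t$ consists of the users whose score after stage $t$ exceeds a threshold $\tau=\Theta(\omega\sqrt L)$.

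\prlheading{Derivation of the lower bound}
Because $\rho_K$ is diagonal, we may treat the mechanism as a classical algorithm that holds the labels of $N$ random users. Suppose $N$ is a small fraction of $d$.

The scores in a group sum to $\hat s_g(1-\theta_g^2)$ times the logarithmic derivative of the law of $\sigma$ with respect to $\theta_g$. Integration by parts then gives, for every mechanism,
\begin{equation}
 \E\sum_i\Delta_i=\E[\hat s\cdot\theta].
 \label{eq:drift}
\end{equation}
If few users are accused and the answers are accurate, $\hat s\cdot\theta$ is on average at least about $(2/\pi-1/2)m$. The total score thus grows to order $mL$. However, a score freezes once it passes $\tau$, so the total is $O(d\omega\sqrt L)$. These statements conflict when $b$ is a small multiple of $\omega\sqrt L$.

The main step is to show that few unsampled users are accused. The pads $\phi_B$ reuse the same keys in every stage, and $L$ may be far larger than $k$. We therefore cannot simulate the queries with fresh bits, as WLWY do. Instead we use the denominator in Eq.~\eqref{eq:score}, which cancels the probability in Eq.~\eqref{eq:sign}. For an unsampled user this leaves
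\begin{equation}
 \E[\Delta_i\mid\text{keys, past}]
 =\E_v\bigl[(-1)^{\ip{v}{K_i}}G(v)\bigr],
 \label{eq:fourier}
\end{equation}
where $|G|\le\omega$. The function $G$ can be computed from the data outside the block, the sampled keys, the earlier keys in the block, and a short record of the block's signs and accusation times. By Parseval's identity, a drift above $\omega/\sqrt L$ in any stage confines $K_i$ to a list of $L^2$ candidates. If this happened for many users, the record would compress the block's uniformly random keys. That is impossible when $L/h+\log L$ is small compared with $k$.

This use of Parseval's identity is familiar from the inner-product predicate \cite{GL89}. Leakage-tolerant keys have also appeared in space lower bounds for adaptive data analysis \cite{DSWZ23}.

The attack needs $2^mL$ queries and $mb+k$ qubits. At fixed accuracy and $M\ge n$, both budgets allow $k,L=\Theta(n)$, $b=\Theta(\sqrt n)$, and
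\begin{equation}
 m=\Theta\bigl(\min\{\log(2+M/n),\sqrt n\}\bigr).
\end{equation}
For $M<n$ we take $L=\Theta(M)$, $b=\Theta(\sqrt M)$, and $m=1$. In both cases $d=\Omega(\Phi(n,M))$, which is the lower bound in Theorem~\ref{thm:fixed}.

\prlheading{A matching protocol}
The first and third branches of $\Phi$ are achieved in Refs.~\cite{HLHP26,HKP21}. For the middle branch we modify the COPW protocol, which is based on multiplicative weights \cite{HR10,ACHKN18}. That protocol keeps a hypothesis state, tests its predictions gently, and updates it at most $\kappa=O(n/\varepsilon^2)$ times. Its logistic test has tails, and controlling them over all queries costs a factor $\log(M+\kappa)$.

Our test has flag probability exactly zero below a window of width $\varepsilon/4$ and exactly one above it. Compact support has been used before to avoid union bounds in noise addition \cite{Dagan22,COPW26}. Here we allow every test a small disturbance, equal to a fraction $\kappa/(M+\kappa)$ of that charged to an update. These allowances add up to no more than a constant times the cost of the updates. The flag probability then needs to grow exponentially only from about $\kappa/(M+\kappa)$ to one. The COPW energy method gives
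\begin{equation}
 \Ns(n,M,\varepsilon)\le
 \frac{C_1\sqrt n}{\varepsilon^3}\log\Bigl(2+\frac{\varepsilon^2M}n\Bigr)
 \label{eq:upper}
\end{equation}
for $\varepsilon\le1/4$, with $C_1$ universal.

\prlheading{Accuracy and query budgets}
Keeping track of the block size in the attack gives the dependence on $\varepsilon$.

\begin{theorem}\label{thm:precision}
There is a universal $c_1>0$ such that
\begin{equation}
 \Ns(n,M,\varepsilon)\ge\frac{c_1}{\varepsilon^2}\,\Phi(n,\varepsilon^2M)
 \label{eq:precision}
\end{equation}
whenever $n\ge2$, $M\ge1$, and $0<\varepsilon\le1/4$. Diagonal states and queries in $\{I,Z\}^{\otimes n}$ suffice.
\end{theorem}

The adaptive term of WLWY is $\sqrt{\min\{n,M\}}/\varepsilon$. Equation~\eqref{eq:precision} implies it, and exceeds it by a factor $\Omega(1/\varepsilon)$ once $M\ge n/\varepsilon^2$. For $(n/\varepsilon^2)^2\le M\le2^{\sqrt n}$, our bound is $\Omega(\sqrt n\log M/\varepsilon^2)$. Theorem~12 of Ref.~\cite{LT25}, which allows arbitrary bounded queries on $n$ bits, gives this rate divided by $\log(1/\varepsilon)$.

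For diagonal states, Theorem~\ref{thm:precision} is nearly optimal at every accuracy. Such states can be read in the computational basis, and their nondiagonal Pauli means vanish. Theorems~1.2 and~1.5 of Gribelyuk \emph{et al.}~\cite{Gribelyuk26} then show that
\begin{equation}
 \Bigl(\frac1{\varepsilon^2}+\min\Bigl\{\frac{\sqrt M}\varepsilon,
 \frac{\sqrt n}{\varepsilon^2}\Bigr\}\Bigr)
 \operatorname{polylog}\frac M\varepsilon
\end{equation}
copies suffice. Equation~\eqref{eq:precision} and the single-query cost $\Omega(\varepsilon^{-2})$ match this up to the last factor. Thus adaptive parities are nearly as hard as arbitrary adaptive statistical queries on $n$ bits. When $\varepsilon^2M\ge n2^{\sqrt n}$, the diagonal cost is $\Theta(n/\varepsilon^2)$, since that many samples estimate all $2^n$ parities by Hoeffding's inequality.

For general states we do not determine the dependence on $\varepsilon$. When $\varepsilon^2M\le n2^{\sqrt n}$, Eq.~\eqref{eq:upper} and the COPW bound $O(\sqrt M/\varepsilon^2)$ leave a factor $O(1/\varepsilon)$ above Eq.~\eqref{eq:precision}.

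\begin{table}[t]
\caption{Order of $\Ns(n,M)$ at fixed accuracy and fixed $\alpha$. The earlier bounds are from Refs.~\cite{HKP21,HLHP26,COPW26,WLWY26}.}
\label{tab:regimes}
\begin{ruledtabular}
\begin{tabular}{llll}
$M$ & Old lower & Old upper & Theorem~\ref{thm:fixed}\\
\hline
at most $n$ & $\sqrt M$ & $\sqrt M$ & $\sqrt M$\\
$n\log n$ & $\sqrt n$ & $\sqrt{n\log n}$ & $\sqrt n\log\log n$\\
$n^\alpha$, $\alpha>1$ & $\sqrt n$ & $\sqrt n\log n$ & $\sqrt n\log n$\\
$2^{n^\alpha}$, $0<\alpha\le\frac12$ & $\sqrt n$ & $n^{1/2+\alpha}$ & $n^{1/2+\alpha}$\\
$2^{n^\alpha}$, $\frac12<\alpha\le1$ & $n^\alpha$ & $n$ & $n$
\end{tabular}
\end{ruledtabular}
\end{table}

Table~\ref{tab:regimes} lists the fixed-accuracy consequences. Just above $M=n$, neither of the earlier bounds was tight. At the other end, $\Ns(n,M)=\Theta(n)$ holds exactly when $\log M=\Omega(\sqrt n)$. A fixed list of $2^{\sqrt n}$ Pauli observables costs $O(\sqrt n)$ copies. For the same number of adaptive queries, no mechanism saves more than a constant factor over estimating the whole table.

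\clearpage
\onecolumngrid
\setcounter{equation}{0}
\setcounter{secnumdepth}{2}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}
\def\theHequation{S\arabic{equation}}
\begin{center}
{\large\bfseries Supplemental Material}\par\medskip
{\bfseries Tight Copy Bounds for Adaptive Pauli Prediction}
\end{center}

Sections~\ref{sec:task}--\ref{sec:fit} analyze the attack defined in Eqs.~\eqref{eq:state}--\eqref{eq:score} and prove Theorem~\ref{thm:precision}. Section~\ref{sec:upper} proves Eq.~\eqref{eq:upper}. Section~\ref{sec:final} combines them to prove Theorem~\ref{thm:fixed}.

\section{Cited bounds, parameters, and the attack guarantee}\label{sec:task}
We use three earlier results. Throughout, $n\ge2$, $M\ge1$, and $0<\varepsilon\le1/4$. The identification bound of WLWY (Theorem~2 and Sec.~S6 of Ref.~\cite{WLWY26}) states that
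\begin{equation}
 \Ns(n,M,\varepsilon)\ge\frac{\ell}{216\,\varepsilon^2},
 \qquad \ell=\min\{n,\log(M+1)\}\ge1,
 \label{sm:identify}
\end{equation}
even for diagonal states and queries in $\{I,Z\}^{\otimes n}$. We need it only for extreme parameter values.

Theorem~1.3 of Ref.~\cite{COPW26} answers $M$ adaptively chosen effects to error $\varepsilon$, with probability $9/10$, from $O(\sqrt M/\varepsilon^2)$ copies. We apply it to the effects $(I+P_j)/2$ at error $\varepsilon/2$. Theorem~4 in the arXiv version of Ref.~\cite{HKP21} estimates any fixed list of $Q$ Pauli means to error $\varepsilon$, with probability $1-\delta$, from $O(\varepsilon^{-4}\log(Q/\delta))$ copies. Taking $Q=4^n$ gives a table that answers every query. Therefore
\begin{equation}
 \Ns(n,M,\varepsilon)=O\bigl(\min\{\sqrt M/\varepsilon^2,\ n/\varepsilon^4\}\bigr).
 \label{sm:oldupper}
\end{equation}

For the attack, fix
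\begin{equation}
 \gamma=10^{-3},\qquad \omega=4\varepsilon,\qquad
 h=\max\{1,\lfloor\gamma/\omega^2\rfloor\},\qquad
 \tau=(1+2/\gamma)\,\omega\sqrt L.
 \label{sm:constants}
\end{equation}
Since $\omega\le1$ and $\lfloor z\rfloor\ge z/2$ for $z\ge1$,
\begin{equation}
 \gamma/2\le h\omega^2\le1,\qquad\text{and}\qquad
 h\omega^2\le\gamma\ \text{ if }h>1.
 \label{sm:h}
\end{equation}
Spare qubits are set to $\ket0$ and spare queries are identities. A superscript $t$ marks the stage when needed, so $W_i^t=\sum_{t'\le t}\Delta_i^{t'}$ and $T_t=\{i:W_i^t>\tau\}$.

\begin{proposition}[Attack guarantee]\label{prop:attack}
Let $m,b,k,L$ be positive integers with $mb+k\le n$ and $2^mL\le M$, and put $d=mbh$. Suppose that
\begin{equation}
 \gamma^{-3}\le b\le\gamma^2\omega\sqrt L,\qquad
 \frac Lh+\log(4L^3)\le\gamma^2k,\qquad
 d^4\,2^{-k}\le\gamma.
 \label{sm:conditions}
\end{equation}
Then every mechanism with $N\le\gamma^2d$ copies of $\rho_K$ satisfies $\E_K\Pr[\Acc\mid K]<1/5$ against the attack.
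\end{proposition}

These hypotheses remain in force until the proposition is proved in Sec.~\ref{sec:fit}.

\section{Block decomposition and classical simulation}\label{sec:simulation}

\begin{lemma}[Block decomposition]\label{lem:block}
Equation~\eqref{eq:telescope} holds with coefficients $\xi_i\in[0,\omega]$ that depend only on $T_{t-1}\cap B$ and on the signs $y_{i'}$ of users preceding $i$ in $B$. If $i\in T_{t-1}$, then $\xi_i=0$.
\end{lemma}
\begin{proof}
Number the users of $B$ by $1,\ldots,h$ and regard $\phi_B$ as a function on $\{\pm1\}^h$. Let $F_i(y_1,\ldots,y_i)$ be its average over uniform values of the last $h-i$ arguments. Then $F_h=\phi_B$, and $F_0=0$ because $\phi_B$ is odd. Define
\begin{equation}
 \xi_i=\tfrac12\bigl[F_i(y_1,\ldots,y_{i-1},1)-F_i(y_1,\ldots,y_{i-1},-1)\bigr].
\end{equation}
Then $F_i-F_{i-1}=y_i\xi_i$, and summing over $i$ gives Eq.~\eqref{eq:telescope}. The clipping map is nondecreasing and $1$-Lipschitz, so $0\le\xi_i\le\omega$. If $i$ is accused, $\phi_B$ does not depend on $y_i$, so $\xi_i=0$.
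\end{proof}

Since $|\theta_g|<1$ and $|\phi_B|\le1$,
\begin{equation}
 0<\frac{1-\theta_g^2}{1+\theta_g\sigma_B\phi_B}\le1+|\theta_g|\le2,
 \qquad\text{hence}\qquad |\Delta_i|\le2\omega.
 \label{sm:increment}
\end{equation}
The score of an accused user never changes again. The sets $T_t$ therefore increase, and $W_i^L\le\tau+2\omega\le4\omega\sqrt L/\gamma$ for every user. By Eqs.~\eqref{sm:h} and~\eqref{sm:conditions}, every run satisfies
\begin{equation}
 \frac1{mL}\sum_iW_i^L\le\frac{4bh\omega}{\gamma\sqrt L}
 \le\frac{4b}{\gamma\omega\sqrt L}\le4\gamma.
 \label{sm:cap}
\end{equation}

The next lemma restates the diagonal simulation of Ref.~\cite{WLWY26}.

\begin{lemma}[Diagonal simulation]\label{lem:diagonal}
Let $J=(J_1,\ldots,J_N)$ be independent uniform users and let $\mathsf R$ be a random seed. Take $J$, $\mathsf R$, $K$, and the analyst's randomness to be independent. Without changing the joint law of $K$ and the transcript, we may assume that each answer is a function of $\mathsf R$, the labels $x_{J_1},\ldots,x_{J_N}$, and the queries received so far.
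\end{lemma}
\begin{proof}
The input $\rho_K^{\otimes N}$ is the average over $J$ of $\bigotimes_r\ket{x_{J_r}}\bra{x_{J_r}}$, and transcript probabilities are linear in the input. On a fixed basis input, the mechanism specifies a conditional law for its next answer given the queries so far and its earlier answers. Sample these laws by their quantile functions, using independent uniform numbers collected in $\mathsf R$.
\end{proof}

Let $S=\{J_1,\ldots,J_N\}$ be the set of sampled users. The analyst's coins in stage $t$ are $v^t$, $\theta^t$, and one uniform number per block for drawing $\sigma_B^t$. Let $\mathcal F_t$ be generated by $K,J,\mathsf R$, and the coins of the first $t$ stages.

The queries of a stage depend only on $(v,\sigma)$. Hence the pattern selected in stage $t$ is a function $\hat s^t(v,\sigma)$, defined for all $(v,\sigma)$. This function is determined by $\mathsf R$, the sampled labels, and the queries of earlier stages.

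\section{Growth of the total score}\label{sec:total}
The following is a fingerprinting identity in the style of Refs.~\cite{Tardos08,SU15,LT25}, applied to the block signs.

\begin{lemma}[Total score]\label{lem:total}
Let $Y_t=\sum_i\Delta_i^t-\hat s^t\cdot\theta^t$ and $\bar Y=(mL)^{-1}\sum_tY_t$. Then $\E|\bar Y|\le3\gamma^2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:block},
\begin{equation}
 \sum_i\Delta_i=\sum_g\hat s_gU_g,\qquad
 U_g=\sum_{B\in g}\frac{(1-\theta_g^2)\,\sigma_B\phi_B}{1+\theta_g\sigma_B\phi_B}.
\end{equation}
Fix $g$, and condition on $\mathcal F_{t-1}$, $v$, and the biases of the other groups. This fixes every $\phi_B$. The law of $\sigma$ is $p_\theta(\sigma)=\prod_B\frac12(1+\theta_{g(B)}\sigma_B\phi_B)$, so $U_g=(1-\theta_g^2)\,\partial_{\theta_g}\ln p_\theta(\sigma)$.

Consider the polynomial $A(\theta_g)=\sum_\sigma p_\theta(\sigma)\hat s_g(v,\sigma)$. The derivative of $\sin\vartheta\,A(\cos\vartheta)$ is $\cos\vartheta\,A(\cos\vartheta)-\sin^2\!\vartheta\,A'(\cos\vartheta)$, and it integrates to zero over $(0,\pi)$. Under the conditioning, it follows that
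\begin{equation}
 \E[\hat s_gU_g]=\E[(1-\theta_g^2)A'(\theta_g)]
 =\E[\theta_gA(\theta_g)]=\E[\hat s_g\theta_g].
\end{equation}
Thus $\E[Y_t\mid\mathcal F_{t-1}]=0$.

Given $\mathcal F_{t-1}$, $v$, and $\theta$, the $b$ terms of $U_g$ are independent and have mean zero. Each is bounded by $2$ in absolute value, by Eq.~\eqref{sm:increment}. Hence $\E U_g^2\le4b$, and the triangle inequality gives $(\E Y_t^2)^{1/2}\le m(2\sqrt b+1)\le3m\sqrt b$. Martingale differences are orthogonal, so
\begin{equation}
 \E|\bar Y|\le3\sqrt{b/L}\le3b/\sqrt L\le3\gamma^2.\qedhere
\end{equation}
\end{proof}

\section{Key compression and false accusations}\label{sec:sound}

\begin{lemma}[Few accusations]\label{lem:sound}
$\E|T_L|\le3\gamma^2d$.
\end{lemma}
\begin{proof}
\emph{The drift is a Fourier coefficient.}
Fix a user $i$ in block $B$ and group $g$. In the conditional expectation of Eq.~\eqref{eq:score}, the factor $1+\theta_g\sigma_B\phi_B$ of $p_\theta(\sigma)$ cancels the denominator. With $\widehat G(z)=\E_v[(-1)^{\ip vz}G(v)]$, we obtain
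\begin{equation}
 \E[\Delta_i^t\mid\mathcal F_{t-1}]=\widehat G_i^t(K_i),
 \label{sm:fourier}
\end{equation}
where
\begin{equation}
 G_i^t(v)=\xi_i(v)\;\E_\theta\Bigl[(1-\theta_g^2)\sum_\sigma
 \frac{\sigma_B\,\hat s^t_g(v,\sigma)}2
 \prod_{B'\ne B}\frac{1+\theta_{g(B')}\sigma_{B'}\phi_{B'}(v)}2\Bigr].
 \label{sm:G}
\end{equation}
Here $\xi_i(v)$ and $\phi_{B'}(v)$ are the values these quantities would take if the analyst drew $v$ in stage $t$. The product is a probability distribution on the signs outside $B$, so $|G_i^t|\le\omega$.

Parseval's identity gives $\sum_z\widehat G_i^t(z)^2\le\omega^2$ for each $t$. The list
\begin{equation}
 \mathcal L_i=\bigl\{z\in\F^k:\ |\widehat G_i^t(z)|>\omega/\sqrt L
 \text{ for some }t\le L\bigr\}
\end{equation}
therefore has at most $L^2$ elements. Call $i$ \emph{exposed} if $i\notin S$ and $K_i\in\mathcal L_i$.

\emph{The lists have short descriptions.}
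Fix a block $B$ and put $B^\circ=B\setminus S$. Condition on $J$, $\mathsf R$, all the analyst's coins, and all keys outside $B^\circ$. The keys in $B^\circ$ remain independent and uniform, and they determine the run. Let the record $\mathsf D$ consist of
\begin{enumerate}
\item[(i)] the signs $\sigma_B^1,\ldots,\sigma_B^L$;
\item[(ii)] the accusation time, in $\{1,\ldots,L,\infty\}$, of each user in $B$;
\item[(iii)] the set of exposed users in $B$.
\end{enumerate}
It takes at most $2^L(L+1)^h2^h\le2^L(4L)^h$ values.

Part (i) determines all queries and all scores outside $B$. To see this, suppose they are known through stage $t-1$. Then $T_{t-1}\setminus B$ is known, so the fixed keys and coins give $\phi^t_{B'}$ and $\sigma^t_{B'}$ for all $B'\ne B$. The record supplies $\sigma_B^t$, and so the queries of stage $t$ are known. The sampled labels and $\mathsf R$ are fixed, so $\hat s^t$ is known. Finally, a score increment outside $B$ involves only $\hat s^t$, $\theta^t$, and quantities of the user's own block. This completes the induction.

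Consequently $\mathsf D$ determines, at every stage, the whole functions $\hat s^t(\cdot,\cdot)$ and $\phi_{B'}(\cdot)$ in Eq.~\eqref{sm:G}. By Lemma~\ref{lem:block}, the function $\xi_i(\cdot)$ is determined by part (ii) and the keys $K_{<i}$ preceding $i$ in $B$. Hence $\mathcal L_i$ is a function of $(\mathsf D,K_{<i})$.

\emph{Few users are exposed.}
Under the same conditioning, let $p_i$ be the probability that $i$ is exposed. Part (iii) of the record says whether this happens, and if it does, $K_i$ lies in the known list $\mathcal L_i$. The chain rule for Shannon entropy gives
\begin{equation}
 k|B^\circ|\le H(\mathsf D)+\sum_{i\in B^\circ}H(K_i\mid\mathsf D,K_{<i})
 \le L+h\log(4L)+\sum_{i\in B^\circ}\bigl[(1-p_i)k+2p_i\log L\bigr].
\end{equation}
Rearranging and using Eq.~\eqref{sm:conditions},
\begin{equation}
 \sum_{i\in B^\circ}p_i\le\frac{L+h\log(4L^3)}k\le\gamma^2h.
\end{equation}
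Remove the conditioning and sum over blocks. The expected number of exposed users is at most $\gamma^2d$.

\emph{Other users are rarely accused.}
For any user let $D_i=W_i^L-\sum_t\E[\Delta_i^t\mid\mathcal F_{t-1}]$. This is a sum of martingale differences, so $\E D_i^2\le4\omega^2L$ by Eq.~\eqref{sm:increment}. Suppose $i\in T_L$ is neither sampled nor exposed. Its total drift is at most $\omega\sqrt L$ by Eq.~\eqref{sm:fourier}, and hence $D_i>\tau-\omega\sqrt L=2\omega\sqrt L/\gamma$. By Chebyshev's inequality, the last event has probability at most $\gamma^2$. Adding the at most $\gamma^2d$ sampled users and the exposed users proves the lemma.
\end{proof}

\section{Concentration of the group means}\label{sec:means}
Let $\mathcal G$ be the event that no nonempty set of at most four users has keys summing to zero. There are at most $d^4$ such sets, so $\Pr[\mathcal G^c]\le d^42^{-k}\le\gamma$.

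\begin{lemma}[Group means]\label{lem:means}
For each stage, $\delta_t=m^{-1}\sum_g|\mu_g^t/\omega-\theta_g^t|$ satisfies $\E[\mathbf 1_{\mathcal G}\,\delta_t]\le8\gamma$.
\end{lemma}
\begin{proof}
Condition on $\mathcal F_{t-1}$ and assume $\mathcal G$. Since $v$ is fresh and uniform, the signs $y_i$ are uniform and four-wise independent. Put $R_B=\sum_{i\in B}y_i$ and $R'_B=\sum_{i\in B\cap T_{t-1}}y_i$. Then
\begin{equation}
 \E R_B^2=h,\qquad \E R_B^4\le3h^2,\qquad \E(R'_B)^2=|B\cap T_{t-1}|,
\end{equation}
and the variables $R_B^2$ are pairwise uncorrelated. By Eq.~\eqref{eq:mean},
\begin{equation}
 \frac{\mu_g}\omega-\theta_g
 =\frac1{\omega bh}\sum_{B\in g}(\sigma_B-\theta_g\phi_B)R_B
 +\frac{\theta_g}{bh}\sum_{B\in g}(R_B^2-h)
 +\frac{\theta_g}{\omega bh}\sum_{B\in g}(\phi_B-\omega R_B)R_B.
 \label{sm:three}
\end{equation}
We bound the expected absolute value of each term.

Given $v$ and $\theta$, the variables $\sigma_B-\theta_g\phi_B$ are independent and centered, with variance at most one. The first term contributes at most $1/(\omega\sqrt{bh})\le\sqrt{2/(\gamma b)}\le\sqrt2\,\gamma$.

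Each $R_B^2$ has variance at most $2h^2$. The second term contributes at most $\sqrt{2/b}\le\gamma$.

For the third term, $\phi_B=\Pi(\omega R_B-\omega R'_B)$ gives
\begin{equation}
 |\phi_B-\omega R_B|\le\omega|R'_B|+|\Pi(\omega R_B)-\omega R_B|.
\end{equation}
The last expression is zero if $h=1$. Otherwise it is at most $\omega^3|R_B|^3$, and $h\omega^2\le\gamma$. The Cauchy--Schwarz inequality and the fourth-moment bound yield
\begin{equation}
 \frac1{\omega h}\,\E|(\phi_B-\omega R_B)R_B|
 \le\sqrt{|B\cap T_{t-1}|/h}+3\gamma.
\end{equation}
Average over all blocks and then over $\mathcal F_{t-1}$. By concavity of the square root and Lemma~\ref{lem:sound}, the third term contributes at most $\sqrt{\E|T_L|/d}+3\gamma\le(\sqrt3+3)\gamma$. The three contributions sum to less than $8\gamma$.
\end{proof}

\section{Failure probability and dimension fitting}\label{sec:fit}

\subsection{Proof of the attack guarantee}
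\begin{proof}[Proof of Proposition~\ref{prop:attack}]
Suppose $\Acc$ holds, and consider any stage. Choose $s^*\in\{\pm1\}^m$ with $s^*\cdot\theta=\sum_g|\theta_g|$. The answer for $\hat s$ is at least the answer for $s^*$, so Eq.~\eqref{eq:mean} gives $\hat s\cdot\mu/m\ge s^*\cdot\mu/m-2\varepsilon$. Divide by $\omega=4\varepsilon$ and replace $\mu/\omega$ by $\theta$ on both sides:
\begin{equation}
 \frac{\hat s^t\cdot\theta^t}m\ge\frac1m\sum_g|\theta_g^t|-\frac12-2\delta_t.
\end{equation}
Let $\bar\theta=(mL)^{-1}\sum_{t,g}|\theta_g^t|$ and $\bar\delta=L^{-1}\sum_t\delta_t$. Averaging over stages and applying Eq.~\eqref{sm:cap}, we find on $\Acc$ that
\begin{equation}
 \bar\theta-\frac12-2\bar\delta\le\frac1{mL}\sum_iW_i^L-\bar Y\le4\gamma+|\bar Y|.
\end{equation}
Since $2/\pi-1/2>1/8$, this implies
\begin{equation}
 \tfrac18\,\mathbf 1_{\Acc\cap\mathcal G}
 \le|\bar\theta-2/\pi|+2\,\mathbf 1_{\mathcal G}\,\bar\delta+4\gamma+|\bar Y|.
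\end{equation}
The variables $|\theta_g^t|$ are independent, lie in $[0,1]$, and have mean $2/\pi$. Thus $\E|\bar\theta-2/\pi|\le L^{-1/2}\le\gamma^2$. Taking expectations and using Lemmas~\ref{lem:total} and~\ref{lem:means},
\begin{equation}
 \Pr[\Acc]\le8(\gamma^2+16\gamma+4\gamma+3\gamma^2)+\Pr[\mathcal G^c]
 \le169\gamma<\tfrac15.\qedhere
\end{equation}
\end{proof}

For each such mechanism, some fixed $K$ therefore has $\Pr[\Acc\mid K]<1/5$. It specifies a state $\rho_K$ and a legal analyst, who uses only $K$, private coins, and the answers. Under the hypotheses of Proposition~\ref{prop:attack}, we conclude that
\begin{equation}
 \Ns(n,M,\varepsilon)>\gamma^2mbh.
 \label{sm:lower}
\end{equation}

\subsection{Proof of Theorem 2 for all parameters}
\begin{proof}[Proof of Theorem~\ref{thm:precision}]
Put $q=\varepsilon^2M$, $w=\min\{n,q\}$, and $\beta=\gamma^4$. Let $w_0\ge1$ be a sufficiently large universal constant.

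Two ranges follow from Eq.~\eqref{sm:identify}. If $w\le w_0$, then $\Phi(n,q)\le\min\{\sqrt q,n\}\le w_0\le w_0\ell$. If $w>w_0$ and $\varepsilon\le2^{-\beta n}$, then $M=q/\varepsilon^2\ge2^{2\beta n}$, so $\ell\ge2\beta n\ge2\beta\,\Phi(n,q)$.

Now assume $w>w_0$ and $\varepsilon>2^{-\beta n}$. Choose
\begin{equation}
 k=\lfloor n/2\rfloor,\quad
 L=\lfloor\beta w/\omega^2\rfloor,\quad
 b=\lfloor\gamma^2\omega\sqrt L\rfloor,\quad
 m=\bigl\lfloor\min\{\log(2+q/n),\sqrt n\}\bigr\rfloor\ge1.
\end{equation}
For large $w_0$, each floor loses at most a factor two, and
\begin{equation}
 \gamma^{-3}\le\gamma^4\sqrt w/3\le b\le\gamma^2\omega\sqrt L\le\gamma^4\sqrt w.
 \label{sm:b}
\end{equation}
This includes the first condition of Eq.~\eqref{sm:conditions}. The qubits fit because $mb\le\gamma^4n\le n/2$. The queries fit because $(2+q/n)w\le3q$, so
\begin{equation}
 2^mL\le(2+q/n)\frac{\beta w}{16\varepsilon^2}\le\frac{3\beta M}{16}\le M.
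\end{equation}
By Eq.~\eqref{sm:h}, $L/h\le2\beta n/\gamma=2\gamma^3n$. Both $L$ and $d=mbh$ are at most $n/\omega^2\le n2^{2\beta n}$. Since $n>w_0$ is large,
\begin{equation}
 \frac Lh+\log(4L^3)\le(2\gamma^3+6\gamma^4)n+3\log n+2\le\gamma^2k,
 \qquad d^42^{-k}\le n^42^{8\beta n-k}\le\gamma.
\end{equation}
All hypotheses of Proposition~\ref{prop:attack} hold. Insert $h\ge\gamma/(32\varepsilon^2)$ and Eq.~\eqref{sm:b} into Eq.~\eqref{sm:lower}:
\begin{equation}
 \Ns(n,M,\varepsilon)\ge\frac{\gamma^7}{192\,\varepsilon^2}\,
 \sqrt w\,\min\{\log(2+q/n),\sqrt n\}.
\end{equation}
If $q\le n$, the product of the last two factors is at least $\sqrt q$. If $q>n$, it equals $\min\{\sqrt n\log(2+q/n),n\}$. In either case it is at least $\Phi(n,q)$. Taking $c_1$ to be the smallest constant from the three ranges completes the proof. Every state used is diagonal, and every query lies in $\{I,Z\}^{\otimes n}$.
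\end{proof}

\section{Finite-window tests and the upper bound}\label{sec:upper}
The learning loop and the energy used below are those of COPW \cite{COPW26}. The new ingredient is the test function in Eq.~\eqref{sm:f}, together with its disturbance bound.

\subsection{The protocol}
Set
\begin{equation}
 \kappa=\Bigl\lceil\frac{32n}{\varepsilon^2}\Bigr\rceil,\qquad
 \zeta=\sqrt{\frac\kappa{M+\kappa}},\qquad
 \lambda=\frac4\varepsilon\ln\Bigl(1+\frac\pi{2\zeta}\Bigr),\qquad
 N=\Bigl\lceil\frac{96\lambda\sqrt\kappa}\varepsilon\Bigr\rceil.
 \label{sm:upperparameters}
\end{equation}
Then $N\ge2\lambda$, and $N$ has the order stated in Eq.~\eqref{eq:upper}. Define
\begin{equation}
 f(z)=\begin{cases}
 0,&z\le\varepsilon/2,\\
 \zeta\,(e^{\lambda(z-\varepsilon/2)}-1),&\varepsilon/2\le z\le3\varepsilon/4,\\
 \pi/2,&z\ge3\varepsilon/4.
 \end{cases}
 \label{sm:f}
\end{equation}
This function is continuous, and $\ln(f+\zeta)$ is $\lambda$-Lipschitz.

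For a signed Pauli operator $O$, let $O_r$ act on copy $r$ and put $\bar O=N^{-1}\sum_rO_r$. The test of $O$ at level $\nu$ is the measurement with Kraus operators
\begin{equation}
 V_1=\sin f(\bar O-\nu)\quad(\text{flag}),\qquad
 V_0=\cos f(\bar O-\nu)\quad(\text{pass}).
\end{equation}
The mechanism stores a Hermitian matrix $\Gamma$, initially zero, and the hypothesis $\hat\rho=e^\Gamma/\Tr e^\Gamma$. On a query $P$, it tests $O=P$ and then $O=-P$, each at level $\nu=\Tr(O\hat\rho)$. If both tests pass, it answers $\Tr(P\hat\rho)$. As soon as a test flags, it replaces $\Gamma$ by $\Gamma+\varepsilon O/4$ and restarts the query. After $\kappa$ flags in total it stops testing and answers zero. Every run has at most $\kappa$ flags and at most $2(M+\kappa)$ tests.

\subsection{Disturbance of one test}
Let $\ket\Psi$ purify $\rho$. On the $N$ purified copies define
\begin{equation}
 Q_r=I-(\ket\Psi\bra\Psi)_r,\qquad \mathcal E=\frac1N\sum_rQ_r\ge0.
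\end{equation}
The energy $\langle\mathcal E\rangle$ is initially zero.

\begin{lemma}[Energy increase]\label{lem:energy}
Every test satisfies
\begin{equation}
 V_0\mathcal EV_0+V_1\mathcal EV_1-\mathcal E
 \le\frac{4\lambda^2}{N^2}\,(5V_1^2+2\zeta^2I).
\end{equation}
\end{lemma}
\begin{proof}
Fix $r$ and write $\bar O=\bar O'+O_r/N$, where $\bar O'$ acts on the other copies. Let $\Lambda_\pm=(I\pm O_r)/2$ and $f_\pm=f(\bar O'\pm1/N-\nu)$. Then $V_1=\sum_\pm\sin f_\pm\otimes\Lambda_\pm$, and $V_0$ has the same form with cosines. Using $\Lambda_+Q_r\Lambda_-+\Lambda_-Q_r\Lambda_+=(Q_r-O_rQ_rO_r)/2$, we get
\begin{equation}
 V_0Q_rV_0+V_1Q_rV_1-Q_r
 =\bigl[I-\cos(f_+-f_-)\bigr]\otimes\frac{O_rQ_rO_r-Q_r}2
 \le\frac14(f_+-f_-)^2.
\end{equation}
The inequality follows from $O_rQ_rO_r-Q_r\le I$ and $0\le1-\cos z\le z^2/2$.

Consider a joint eigenspace of $O_1,\ldots,O_N$. There one of $f_\pm$ equals the number $f_0=f(\bar O-\nu)$, and the argument of the other differs by $2/N$. The Lipschitz property and $2\lambda/N\le1$ give
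\begin{equation}
 |f_+-f_-|\le(e^{2\lambda/N}-1)(f_0+\zeta)\le\frac{4\lambda}N(f_0+\zeta).
\end{equation}
Since $0\le f_0\le\frac\pi2\sin f_0$, we have $(f_0+\zeta)^2\le5\sin^2f_0+2\zeta^2$. Averaging over $r$ proves the lemma.
\end{proof}

\subsection{Accuracy of the protocol}
\begin{proposition}[Upper bound]\label{prop:upper}
For every state and analyst, the protocol has $\Pr[\Acc]\ge3/4$. Consequently Eq.~\eqref{eq:upper} holds.
\end{proposition}
\begin{proof}
Fix the analyst's randomness, so that each test is determined by the earlier outcomes. Call an outcome a \emph{fault} if it is a flag with $\Tr(O\rho)-\nu<\varepsilon/4$, or a pass with $\Tr(O\rho)-\nu>\varepsilon$. For the analysis, stop the run immediately after its first fault.

In Lemma~\ref{lem:energy}, $\langle V_1^2\rangle$ is the conditional probability of a flag. Summing the lemma over the tests of the stopped run bounds the expected final energy by
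\begin{equation}
 \frac{4\lambda^2}{N^2}\bigl[5\kappa+4\zeta^2(M+\kappa)\bigr]
 =\frac{36\lambda^2\kappa}{N^2}\le\frac{\varepsilon^2}{256}.
 \label{sm:totalenergy}
\end{equation}
After a flag, the state is supported where $\bar O-\nu>\varepsilon/2$. After a pass, it is supported where $\bar O-\nu<3\varepsilon/4$. After either kind of fault, therefore, $|\langle\bar O\rangle-\Tr(O\rho)|\ge\varepsilon/4$. Let $\varrho$ be the average of the $N$ reduced states of the purified copies at that moment. The Fuchs--van de Graaf inequality gives
\begin{equation}
 \frac\varepsilon4\le\bigl\|\varrho-\ket\Psi\bra\Psi\bigr\|_1
 \le2\sqrt{1-\bra\Psi\varrho\ket\Psi}=2\sqrt{\langle\mathcal E\rangle}.
\end{equation}
A run with a fault thus ends with energy at least $\varepsilon^2/64$. By Eq.~\eqref{sm:totalenergy} and Markov's inequality, a fault occurs with probability at most $1/4$.

Consider a run with no fault, and let $\eta=\varepsilon/4$. Every flag has $\Tr(O\rho)-\nu\ge\eta$. By the Golden--Thompson inequality and Hoeffding's lemma, its update changes the relative entropy $\Tr\rho(\ln\rho-\ln\hat\rho)$ by
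\begin{equation}
 -\eta\Tr(O\rho)+\ln\frac{\Tr e^{\Gamma+\eta O}}{\Tr e^\Gamma}
 \le-\eta\Tr(O\rho)+\ln\Tr(\hat\rho\,e^{\eta O})
 \le-\eta[\Tr(O\rho)-\nu]+\frac{\eta^2}2\le-\frac{\varepsilon^2}{32}.
\end{equation}
The relative entropy is nonnegative and starts at no more than $n\ln2<n$. There are therefore fewer than $\kappa$ flags. Every answer then follows two passes that are not faults, and these give $|\Tr(P\rho)-\Tr(P\hat\rho)|\le\varepsilon$.
\end{proof}

\section{Proof of Theorem 1}\label{sec:final}
\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The function $q\mapsto\Phi(n,q)$ is a minimum of concave functions and vanishes at zero. Hence $\Phi(n,\varepsilon^2M)\ge\varepsilon^2\Phi(n,M)$. Theorem~\ref{thm:precision} then gives $\Ns(n,M,\varepsilon)\ge c_1\Phi(n,M)$ for all $\varepsilon\le1/4$, using diagonal states and queries in $\{I,Z\}^{\otimes n}$.

At $\varepsilon=10^{-3}$, Eq.~\eqref{sm:oldupper} gives mechanisms with $O(\sqrt M)$ and $O(n)$ copies. Proposition~\ref{prop:upper} gives one with $O(\sqrt n\log(2+M/n))$ copies. Choosing the cheapest of the three for the given $n$ and $M$ yields $\Ns(n,M)\le C\,\Phi(n,M)$.
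\end{proof}

The same proof applies at any fixed accuracy in $(0,1/4]$, with $C$ depending on that accuracy.

\end{document}
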